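# Choosing among Confidence Methods with Exact Coverage: Weak Signals and a $\sqrt p$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals that exploit a pattern of weak and strong signals can be shorter than least squares intervals, but choosing among them from the data generally destroys their coverage. We study this choice in the Gaussian linear model with a full-rank design and unknown variance, as $p$ and $n-p$ tend to infinity. Suppose that the correlation matrix of the least squares estimators has bounded eigenvalues. We show that the best of $K$ arbitrary methods with exact coverage can be matched in expected average length, asymptotically and uniformly in the parameters, if and only if $\log K=o(\sqrt p)$. Our randomized two-step procedure gives every coefficient a confidence set, not necessarily an interval, with exact unconditional coverage. A version of it is no longer on average than least squares in every sample, and still matches the best method when a fixed fraction of the coefficients are weak or zero. If also $\log n=o(\sqrt p)$, one such procedure is asymptotically shortest among all exact methods for every distribution of i.i.d. signals with bounded third moment. For general designs and fixed $K\ge2$, matching is possible if and only if the largest eigenvalue is $o(p)$.

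## 1. Introduction

Penalized methods such as the adaptive Lasso [20] suggest that a regression with many negligible coefficients should allow shorter confidence intervals than least squares. Weak signals are the obstacle, since the asymptotic intervals fail for coefficients that are comparable to their standard errors. Shi and Qu [15] addressed this by letting the data choose between two intervals. Their simulations give intervals that are often shorter than least squares. Their theory is for orthogonal designs, and it shows that the coverage still varies with the signal strength. Their work raises a general question. Can the data choose the method of inference, with correct coverage at every signal strength and no risk of doing worse than least squares?

For one coefficient, the least squares interval cannot be uniformly improved [9]. With many coefficients there is more room. Tseng and Brown [17] give a joint confidence region that is exact and uniformly smaller than the usual one. For individual coefficients, Yu and Hoff [19] and Hoff and Yu [7] fit a normal prior and use it in the construction of Pratt [12]. Their intervals are exact, and asymptotically match the best univariate interval for that prior. Sengupta and Janson [14] use the Lasso to obtain exact tests whose confidence intervals are shorter under sparsity. These three works are the closest to ours. Each targets one pattern of signals, and none is designed to match least squares in every sample.

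In this paper, we treat the candidate methods as black boxes and assume only that they have exact coverage. We obtain three results as $p$ and $n-p$ grow. We describe them here for designs whose least squares estimators have a correlation matrix with bounded eigenvalues.

1. If $\log K=o(\sqrt p)$, one exact method is asymptotically as short as the best of any $K$ candidates. It can also be made no longer on average than least squares in every sample. In that case the first property holds when a fixed fraction of the coefficients are weak or zero.
2. The threshold $\sqrt p$ is sharp. When $\log K/\sqrt p\to\infty$, no valid method has an asymptotically smaller worst-case regret than least squares, which ignores the candidates.
3. If $\log n=o(\sqrt p)$, a single method that is never longer on average than least squares is asymptotically optimal among exact methods for every signal distribution with bounded third moment.

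Our methods are randomized, and their confidence sets need not be connected. Coverage is unconditional, whereas [15] studies coverage given selection.

Related selection problems have been studied for point estimators [5, 10] and prediction sets [18]. We borrow several tools. Tests with unequal tails come from [12, 13], and tuning a test through its null sufficient statistic appears in [7, 14]. We also use Stein's truncated shrinkage [16], randomized rounding, exponential weights [1], and the idea of protecting a baseline while competing with the best expert [3]. The lower bound uses random coding arguments [6, 11].

Section 2 introduces the framework. Section 3 gives two properties of weak signals. Section 4 presents the procedure and its theory, and Section 5 applies it to unknown signal distributions. Section 6 is a discussion, and the proofs are in the Appendix.

## 2. Least Squares and Exact Confidence Methods

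Consider the model
$$y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is fixed with rank $p<n$, and $\theta$ and $\sigma$ are unknown. Let $\hat\theta$ be the least squares estimator, $S$ the residual sum of squares, $\nu=n-p$ and $\hat\sigma^2=S/\nu$. Let $v_j^2$ be the $j$th diagonal entry of $(X^TX)^{-1}$. Let $R$ be the correlation matrix of $\hat\theta$, and $\|R\|$ its Frobenius norm. Then
$$\max\{p,\lambda_{\max}(R)^2\}\le\|R\|^2\le p\,\lambda_{\max}(R).$$

Fix $\alpha\in(0,1)$. Write $z_a$ for the upper $a$ normal quantile, and $z=z_{\alpha/2}$. Let $F$ and $f$ be the distribution function and density of $t_\nu$, and let $q=F^{-1}(1-\alpha/2)$. The least squares interval is $\hat\theta_j\pm q\hat\sigma v_j$.

A *method* $C=(C_1,\dots,C_p)$ is a collection of jointly measurable, possibly randomized, confidence sets. It is *exact* if $P(\theta_j\in C_j)=1-\alpha$ for all $j,\theta,\sigma$. It is *valid* if this probability is always at least $1-\alpha$. With $|\cdot|$ denoting Lebesgue measure, define
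$$L(C)=\frac1p\sum_j\frac{|C_j|}{2q\hat\sigma v_j},\qquad EL(C;\theta,\sigma)=\frac1p\sum_j\frac{E|C_j|}{2z\sigma v_j}.$$
Least squares has $L=1$, and $EL\to1$ as $\nu\to\infty$.

We represent the data by $D=(\xi,S)$, where $\xi_j=v_jX_j^Ty$. The vector $\xi$ is normal with covariance $\sigma^2R^{-1}$, and $\hat\theta_j/v_j=(R\xi)_j$. For a hypothesized value $t$ of $\theta_j$, put
$$T_j(t)=\frac{\hat\theta_j-t}{\hat\sigma v_j},\qquad m_j(t)=\xi_j-\hat\sigma T_j(t)=\frac t{v_j}-\sum_{i\ne j}R_{ij}\xi_i .$$
Let $\xi[j\leftarrow m]$ denote $\xi$ with its $j$th entry replaced by $m$. The *restricted data* are
$$D^{j,t}=\big(\xi[j\leftarrow m_j(t)],\ S+\{\xi_j-m_j(t)\}^2\big).$$
They describe the least squares fit under the constraint $\theta_j=t$.

For $w\in[0,1]$, let $I(w)=[F^{-1}(\alpha w),F^{-1}(1-\alpha+\alpha w)]$. Measurable functions $w_j$ with values in $[0,1]$ define the *tail method*
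$$C_j=\{t:\ T_j(t)\in I(w_j(D^{j,t}))\}.\tag{2.1}$$
The choice $w_j\equiv1/2$ gives least squares.

For $0<\epsilon\le1/4$, we call (2.1) an *$\epsilon$-tail method* if all $w_j$ take values in $[\epsilon,1-\epsilon]$. For such values, $I(w)\subset[-A,A]$ with a constant $A=A(\alpha,\epsilon)\ge1$ that does not depend on $\nu$. One example is the rule *pointed at* $t_0$, which uses $w=1-\epsilon$ for $t>t_0$ and $w=\epsilon$ for $t\le t_0$.

Finally, define
$$\varrho=\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}/z<1 .$$
For $\alpha=0.05$, $\varrho\approx0.85$. The next lemma collects classical facts [4, 12] in the form that we need.

**Lemma 1.**

(a) *Every tail method is exact.*

(b) *For every exact $C$ there is an $\epsilon$-tail method $C'$ with $EL(C')\le EL(C)+c_\alpha\epsilon$ at every $(\theta,\sigma)$. The constant $c_\alpha$ depends only on $\alpha$.*

(c) *Every valid method has $EL\ge\varrho$ at every $(\theta,\sigma)$. The rule pointed at the true $\theta_j$ satisfies $E|C_j|/(2z\sigma v_j)\le\varrho+c_\alpha\epsilon+o(1)$ as $\nu\to\infty$.*

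## 3. Weak Signal Definition and Properties

### 3.1. Weak Signal Definition

We regard a coefficient as weak if it lies within a bounded number of standard errors of zero. Unlike [15], we include zero coefficients in this class. Define
$$\Theta(\epsilon)=\big\{(\theta,\sigma):\ |\theta_j|\le\sigma v_j/\epsilon\ \text{ for at least }\epsilon p\text{ indices }j\big\}.$$
The remaining coefficients are unrestricted.

### 3.2. Two Properties of Weak Signals

The first property is that a few weak signals at random positions cannot be detected. For independent coordinates this is well known [2, 8]. It will let us perturb the input of an arbitrary method while hardly changing the distribution of its output.

**Lemma 2.** *Fix an index $i$ and a constant $a_0$. Let $B$ be a uniformly random subset of $\{1,\dots,p\}\setminus\{i\}$ of size $b-1$. Let $\Delta$ vanish outside $B$ and have independent uniform $[-a,a]$ entries on $B$, where $a\le a_0$. Let $\xi\sim N(\mu,R^{-1})$ be independent of $\Delta$. If $b\|R\|/p\to0$, then the total variation distance between the laws of $\xi+\Delta$ and $\xi$ tends to zero, uniformly in $i$, $a$ and $\mu$.*

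The second property is that weak signals yield a saving in length that can be collected without risk. Let $J$ be a set of $\lceil\epsilon p\rceil$ indices, and let $x=R\xi/\hat\sigma$ be the vector of $t$-statistics. Let $Q$ be the empirical quantile function of $(|x_j|)_{j\in J}$. With $\beta=\epsilon/8$ and $r_0=z+2$, define
$$r=r(D)=r_0+\frac1\beta\int_\beta^{2\beta}Q(u)\,du,\qquad g(u,r)=\frac cr\max\Big\{-1,\min\Big(1,\frac ur\Big)\Big\}.$$
For $j\in J$, use the tail function
$$w_j(D)=\frac12+\frac{f(q)}\alpha\,g(x_j,r).\tag{3.1}$$

**Lemma 3.** *Fix $\epsilon$, and suppose $\nu\to\infty$ and $\|R\|=o(p)$. There are $c=c(\alpha,\epsilon)>0$ and $\omega_n\to0$ such that the following hold for all large $n$, every $J$ and every sample with $S>0$.*

(a) *$|r(D^{j,t})-r(D)|\le\omega_n\,r(D)$ whenever $j\le p$ and $|T_j(t)|\le A$.*

(b) *The functions (3.1) take values in $[1/4,3/4]$, and their confidence sets satisfy*
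$$\frac1{\lceil\epsilon p\rceil}\sum_{j\in J}\frac{|C_j|}{2q\hat\sigma v_j}\le1-\frac{\beta c}{2r(D)^2}.$$

## 4. Adaptive Inference

### 4.1. Two-Step Inference Method

Let $C^1,\dots,C^K$ be exact methods. We would like to use the one whose observed sets are shortest. To remain exact, the choice for the test of $\theta_j=t$ should depend only on $D^{j,t}$. However, every observed length may depend on $\xi_j$ in an arbitrary way. The first step below removes almost all of this dependence by rounding.

Fix $\epsilon$. By Lemma 1(b), replace the candidates with $\epsilon$-tail methods having tail functions $w^1,\dots,w^K$. Add $w^0\equiv1/2$. Set
$$b=\Big\lceil\{p\log(K+1)/\|R\|\}^{1/2}\Big\rceil,\qquad \zeta=\{\log(K+1)/b\}^{1/4},$$
$$h=\nu^{-3/4},\qquad\eta=\nu^{-1/4},\qquad\Gamma=A^2/\epsilon .$$

Permute the indices at random, and let the first $\lceil\epsilon p\rceil$ form $J$. Divide the rest into ordered blocks $B_1,\dots,B_N$ of size $b$, with fewer than $b$ indices left over. Draw independent uniform $[0,1]$ variables $U$, $U_i$ and $U_i'$ for $i\le p$. All these draws are made once and then held fixed. The following steps are applied separately to each block $B_a$.

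**Step 1 (rounding).** Round $\log S$ down to the grid $h(\mathbb Z+U+a/N)$, and call the result $\log S^\circ$. Put $s=(S^\circ/\nu)^{1/2}$. For $i\in B_a$, let $\xi_i^\circ$ be the point of $2\Gamma s(\mathbb Z+U_i)$ nearest to $\xi_i$, with ties rounded up. For $i\notin B_a$, let $\xi_i^\circ=\xi_i$. For $i\in B_a$, define
$$\bar w_i^k(m)=\begin{cases}w_i^k(\xi^\circ[i\leftarrow m],S^\circ)&\text{if }|m-\xi_i^\circ|<(\Gamma-2A)s,\\ 1/2&\text{otherwise.}\end{cases}$$
Let $I^\delta(w)$ be $I(w)$ with each endpoint moved outward by $\delta$, or inward if $\delta<0$. The working length of candidate $k$ at index $i$ is
$$\ell_i^k=s^{-1}\big|\{m:\ (\xi_i-m)/s\in I^\eta(\bar w_i^k(m))\}\big| .$$

**Step 2 (choice).** Visit the indices of the block in order. At index $i$, use $U_i'$ to draw $k_i\in\{0,\dots,K\}$ with probabilities proportional to
$$\exp\Big(-\zeta^2\sum_{i'\text{ before }i}\ell_{i'}^k\Big).$$
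Once the running sum of $\ell_i^{k_i}-\ell_i^0$ exceeds $\zeta b$, use $k_i=0$ for the rest of the block.

Let $C^\circ$ be the tail method with $w_j(D)=\bar w_j^{k_j}(\xi_j)$ for indices in a block, and $w_j=1/2$ elsewhere. As (2.1) requires, both steps are run on $D^{j,t}$ when $\theta_j=t$ is tested.

The method $C^*$ makes two changes to $C^\circ$:

- It uses (3.1) on $J$.
- On $B_a$, it replaces $w_j(D)$ by $1/2$ whenever $r(D)>r_1+a/N$, where $r_1=2(r_0+4/\epsilon)$.

Thus $C^*$ uses the candidates only when the saving on $J$ can pay for any loss that they cause. Both methods are exact for every value of the randomization, by Lemma 1(a).

### 4.2. Theoretical Properties

Consider a sequence of designs indexed by $n$, where $p$ and $K\ge1$ may depend on $n$. We use two conditions.

- **(C1)** $n-p\to\infty$.
- **(C2)** $\log(K+1)=o(p/\|R\|)$.

If $\lambda_{\max}(R)$ is bounded and $p\to\infty$, then (C2) says that $\log K=o(\sqrt p)$.

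**Theorem 1.** *Under (C1) and (C2), there is a sequence $\delta_n\to0$, depending only on $\alpha$, the designs and $K$, with the following property. For any exact methods $C^1,\dots,C^K$, there are exact methods $C^\circ$ and $C^*$ such that:*

(a) *$L(C^\circ)\le1+\delta_n$ always, and at every $(\theta,\sigma)$,*
$$EL(C^\circ;\theta,\sigma)\le\min_kEL(C^k;\theta,\sigma)+\delta_n;$$

(b) *$L(C^*)\le1$ always, and at every $(\theta,\sigma)\in\Theta(\delta_n)$,*
$$EL(C^*;\theta,\sigma)\le\min_kEL(C^k;\theta,\sigma)+\delta_n.$$

*Here "always" means for every sample with $S>0$ and every value of the randomization.*

These are the methods of Section 4.1, with $\epsilon$ decreasing slowly and with least squares used for small $n$. The theorem needs no stability or continuity of the candidates. The list may contain the intervals of [7], the inverted tests of [14], and tail methods guided by any penalized fit or by side information.

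To see whether (C2) is needed, define the minimax regret
$$\mathcal E_n(K)=\sup_{C^1,\dots,C^K\text{ exact}}\ \inf_{C\text{ valid}}\ \sup_{\theta,\sigma}\Big\{EL(C;\theta,\sigma)-\min_kEL(C^k;\theta,\sigma)\Big\},$$
where all methods have finite expected lengths. The competitor $C$ may be conservative, and it need not satisfy any bound on $L$.

**Theorem 2.** *Assume (C1). For any sequence of designs, the following hold.*

(a) *If $p\to\infty$ and $\liminf\log K/\sqrt p>0$, then $\liminf\mathcal E_n(K)>0$.*

(b) *If $p\to\infty$ and $\log K/\sqrt p\to\infty$, then $\mathcal E_n(K)\to1-\varrho$.*

(c) *If $\liminf\|R\|/p>0$, then $\liminf\mathcal E_n(2)>0$.*

Under (C1), Theorems 1 and 2 give two characterizations. If $p\to\infty$ and $\|R\|^2=O(p)$, then
$$\mathcal E_n(K)\to0\iff\log K=o(\sqrt p).$$
For arbitrary designs and fixed $K\ge2$,
$$\mathcal E_n(K)\to0\iff\lambda_{\max}(R)=o(p).$$

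The limit $1-\varrho$ in (b) is the asymptotic worst-case regret of least squares. The source of the square root is as follows. A candidate can act as a decoder for a large set of parameter vectors. The information available for decoding fluctuates on the scale $\sqrt p$. Each of $K$ such sets can therefore be decodable while their union is not, once $\log K$ is much larger than $\sqrt p$.

## 5. Performance under Unknown Signal Distributions

Standardize the columns so that $X_j^TX_j=n$, and let $\sqrt n\,\theta_j/\sigma$ be i.i.d. with distribution $H$. Write $EL(C;H,\sigma)$ for the prior mean of $EL$, and put
$$B_n(H)=\inf_{C\text{ exact}}EL(C;H,\sigma).$$
By rescaling, this does not depend on $\sigma$. The methods in the infimum may be tailored to $H$ and $\sigma$, and they may exploit all correlations in the design.

**Theorem 3.** *Assume (C1).*

(a) *Suppose $\|R\|^2=O(p)$ and $\log n=o(\sqrt p)$. There is an exact method $C^*$, with $L(C^*)\le1$ always, such that for every fixed $M$,*
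$$\sup_{\sigma>0}\ \sup_{H:\ \int|u|^3dH\le M}\{EL(C^*;H,\sigma)-B_n(H)\}\to0 .$$

(b) *Suppose only that $\|R\|=o(p)$. There is an exact method $C^*$, with $L(C^*)\le1$ always, such that $EL(C^*;\theta,\sigma)\to\varrho$ whenever*
$$\frac1p\sum_j\min\{1,|\theta_j|/(\sigma v_j)\}\to0 .$$

Part (a) goes beyond the optimality results of [7, 19] in three ways. The prior is nonparametric, the benchmark uses the whole design, and the method is never longer on average than least squares.

Part (b) covers every vector with $o(p)$ nonzero coefficients, whatever their strengths. Its limit is the smallest possible for any valid method, by Lemma 1(c). At the 95% level, it is a saving of 15%.

## 6. Summary and Discussion

For large regressions satisfying (C1) and (C2), the data can choose the method of inference with no loss of coverage and an asymptotically negligible loss of length. Weak signals help in two ways. Their undetectability makes the rounding harmless, and the saving they provide pays for the guarantee against least squares.

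Coverage and the bound $L(C^*)\le1$ hold in finite samples. The comparison with the best candidate is asymptotic, and our proof gives a very slow rate for $\delta_n$. We therefore make no claim about numerical gains at moderate $p$. The length guarantees concern the average over coefficients, and an individual set can be longer than its least squares interval.

Several questions remain. These include the best rate for $\delta_n$, the exact threshold for growing $K$ when $\|R\|^2/p$ is unbounded, and analogues for connected sets or for coverage given selection.

## Appendix A. Notations and Proofs

### A.1. Notations

We write TV for total variation distance. Constants in $O(\epsilon)$ depend only on $\alpha$. Terms $o(1)$ refer to $n\to\infty$ with $\epsilon$ fixed, and they are uniform in the candidates and parameters.

Under (C1), $E|\hat\sigma/\sigma-1|\to0$. Hence $EL(C)=E\,L(C)+o(1)$ whenever $L(C)$ is bounded.

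In orthonormal coordinates for the column space of $X$, the fitted vector is $Y\sim N(\mu,\sigma^2I_p)$. There are unit vectors $u_j$, with Gram matrix $R$, such that $\hat\theta_j/v_j=u_j^TY$ and $\theta_j/v_j=u_j^T\mu$. Knowing $\xi_{-j}$ is equivalent to knowing the projection of $Y$ onto $u_j^\perp$. In particular, $\hat\theta_j$, $\xi_{-j}$ and $S$ are independent.

### A.2. Proof of Lemma 1

(a) In the submodel $\theta_j=t$, the statistic $D^{j,t}$ is complete and sufficient, and $T_j(t)\sim t_\nu$. By Basu's theorem they are independent. Every $I(w)$ has $t_\nu$-probability $1-\alpha$.

(b) Let $\psi=P(t\in C_j\mid D)$, and let $E_0$ denote conditional expectation given $D^{j,t}$ under $\theta_j=t$. By completeness, $E_0\psi=1-\alpha$ almost everywhere. Put $w=1/2$ on the exceptional set.

Let $T=T_j(t)$ and $V=T/(\nu+T^2)^{1/2}$. As $w$ runs from 0 to 1, $E_0[V1\{T\in I(w)\}]$ increases strictly and continuously. Its extreme values are the smallest and largest values of $E_0[V\psi']$ over all $0\le\psi'\le1$ with $E_0\psi'=1-\alpha$. So there is a measurable choice of $w$ for which it equals $E_0[V\psi]$.

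Under any parameter value, the conditional law of $V$ has density proportional to $e^{\lambda v}$, for some $\lambda$, with respect to its null law. Let $l$ be the affine function that agrees with $e^{\lambda v}$ at the two endpoints of the acceptance interval on the $V$ scale. By convexity,
$$(\psi-1\{T\in I(w)\})\,\{e^{\lambda V}-l(V)\}\ge0 .$$
Apply $E_0$. The term containing $l$ vanishes, so the new test accepts $t$ with no greater probability than the old one. Integrating over $t$ shows that the expected length does not increase.

Now truncate $w$ to $[\epsilon,1-\epsilon]$. This adds accepted values of $T$ only within $\pm[F^{-1}(1-\alpha),F^{-1}(1-\alpha+\alpha\epsilon)]$. That set has measure $O(\epsilon)$ uniformly in $\nu$.

(c) Compare $\mu$ with $\mu+(t-\theta_j)u_j/v_j$. The Neyman–Pearson lemma gives
$$P(t\in C_j)\ge\Phi\{z_\alpha-|t-\theta_j|/(\sigma v_j)\}.\tag{A.1}$$
The integral of the right side over $t$ is $2\sigma v_jE(Z+z_\alpha)_+=2z\sigma v_j\varrho$, where $Z\sim N(0,1)$. The rule pointed at $\theta_j$ has expected length at most
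$$2\sigma v_j\,E\{Z+F^{-1}(1-\alpha+\alpha\epsilon)\hat\sigma/\sigma\}_+ ,$$
which gives the second claim. ∎

### A.3. Proof of Lemma 2

Let $\kappa=b^2\|R\|^2/(p-1)^2$, which tends to zero. Let $\Lambda_\Delta$ be the likelihood ratio for a fixed shift $\Delta$. Under the unshifted law, $E[\Lambda_\Delta\Lambda_{\Delta'}]=\exp(\Delta^TR\Delta')$. Define
$$W(\Delta)=\frac b{p-1}\sum_{l\ne i}\big[\cosh\{a(R\Delta)_l\}-1\big].$$
For an independent copy $(B',\Delta')$, Maclaurin's inequality gives
$$E[\exp(\Delta^TR\Delta')\mid\Delta]\le E\Big[\prod_{l\in B'}\cosh\{a(R\Delta)_l\}\Bigm|\Delta\Big]\le e^{W(\Delta)}.\tag{A.2}$$

Put $f_l=\sum_{l'\in B}R_{ll'}^2$. Counting inclusion probabilities gives
$$E\|R_{BB}-I\|^2\le\kappa,\qquad E\Big[\frac b{p-1}\sum_{l\ne i}f_l\Big]\le\kappa .$$
If $\|R_{BB}-I\|\le1$, then $f_l=\sum_{l'\in B}(u_l^Tu_{l'})^2\le\lambda_{\max}(R_{BB})\le2$. For such $B$,
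$$E[\cosh\{a(R\Delta)_l\}\mid B]-1\le e^{a^4f_l/2}-1\le e^{a^4}f_l .$$
By Markov's inequality,
$$\pi:=P(W>\sqrt\kappa)\le\kappa+e^{a_0^4}\sqrt\kappa\to0 .$$

Split the mixture likelihood ratio as $\Lambda_1+\Lambda_2$, where $\Lambda_1$ is the contribution of $\{W\le\sqrt\kappa\}$. Then $E\Lambda_2=\pi$. By (A.2), $E(\Lambda_1-1)^2\le e^{\sqrt\kappa}-1+2\pi$. Hence $E|\Lambda_1+\Lambda_2-1|\to0$. ∎

### A.4. Proof of Lemma 3

(a) Regard $r$ as a function of $x$. Sorting is a contraction in $\ell_1$, so
$$|r(x)-r(x')|\le(\beta\epsilon p)^{-1}\sum_i|x_i-x_i'|.$$
With $T=T_j(t)$ and $\rho(T)=(1+T^2/\nu)^{1/2}$, the restricted data give
$$\tilde x(T)=\frac{x-TR_{\cdot j}}{\rho(T)},\qquad \tilde r(T)=r_0+\frac{r(x-TR_{\cdot j})-r_0}{\rho(T)}.$$
Since $\sum_iR_{ij}^2\le\lambda_{\max}(R)\le\|R\|$, we have $\sum_i|R_{ij}|\le(p\|R\|)^{1/2}=o(p)$. Thus $T\mapsto r(x-TR_{\cdot j})$ has Lipschitz constant $o(1)$.

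On $[-A,A]$, both $\rho-1$ and $\rho'$ are $o(1)$. So $\tilde r$ has Lipschitz constant $o(r)$ there, and $\tilde r(0)=r$. This proves (a). Since $\rho$ is even, we also have $\tilde r(q)-\tilde r(-q)=o(1)$.

(b) Put $G(T)=g(\tilde x_j(T),\tilde r(T))$. Almost everywhere,
$$|\partial_ug|\le cr^{-2}1\{|u|\le r\},\qquad|\partial_rg|\le2cr^{-2}.$$
For large $n$, it follows that $|G|\le2c/r$ on $[-A,A]$, and that $G$ has Lipschitz constant at most $2c/r$ there.

If $c$ is small in terms of $\alpha$, then (3.1) lies in $[1/4,3/4]$. The acceptance endpoints are then $\pm q+G(T)+O(G(T)^2)$, and they are within $4c/r$ of $\pm q$.

An accepted $T$ is therefore either below $q-4c/r$ or within $4c/r$ of $q$. In both cases, $T\le q+G(q)+O(c^2/r^2)$. The same argument applies at $-q$. For a constant $c_1=c_1(\alpha)$, we obtain
$$|C_j|/(\hat\sigma v_j)\le2q+G(q)-G(-q)+c_1c^2/r^2 .$$

Next,
$$G(q)-G(-q)=g\Big(\frac{x_j-q}{\rho(q)},\tilde r(q)\Big)-g\Big(\frac{x_j+q}{\rho(q)},\tilde r(q)\Big)+o(r^{-2}).$$
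The difference of the two $g$ terms is never positive. If $|x_j|\le r-r_0$, both arguments lie in the linear range of $g$ for large $n$, and the difference equals $-2qc\{1+o(1)\}/r^2$. At least a fraction $\beta$ of the indices in $J$ satisfy $|x_j|\le Q(\beta)\le r-r_0$. Averaging over $J$ and taking $c\le z\beta/(2c_1)$ proves (b). ∎

### A.5. Proof of Theorem 1

Fix $\epsilon$. Condition (C2) and $\|R\|\ge\sqrt p$ imply
$$b\|R\|/p\to0,\qquad N\to\infty,\qquad\zeta\to0,\qquad\zeta^2b\to\infty .$$
For large $n$, we have $0\le\ell_i^k\le3A$ and $\ell_i^0=2q+2\eta$. Unless stated otherwise, quantities from Steps 1 and 2 refer to the run on the observed data $D$. We write $C^k$ for the $\epsilon$-tail version of candidate $k$.

**Part 1: the restricted runs agree with the observed run.** Call a block *regular* if its grid for $\log S$ has no point in $(\log S,\log S+A^2/\nu]$. The $N$ grids interlace to form a grid of mesh $h/N$. The fraction of irregular blocks is therefore always at most $A^2/(\nu h)+1/N=o(1)$.

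Let $j$ belong to a regular block. Values of $t$ with $|T_j(t)|>A$ are rejected by every $\epsilon$-tail rule, so suppose $|T_j(t)|\le A$, and write $m=m_j(t)$. The restricted run has the same $S^\circ$ and $s$ as the observed run. Also $1\le\hat\sigma/s\le e^{h/2}$, so $|m-\xi_j|\le2As$. There are two cases.

- Suppose $m$ and $\xi_j$ round to the same point. Then both runs have the same $\xi^\circ$ and the same working lengths at all earlier indices of the block. They therefore have the same $k_j$, and $w_j(D^{j,t})=\bar w_j^{k_j}(m)$.
- Suppose they round to different points. Then $m$ is within $2As$ of the boundary of its own rounding cell, so $w_j(D^{j,t})=1/2$. It is also outside the cell of $\xi_j$, so $\bar w_j^{k_j}(m)=1/2$.

In both cases, $w_j(D^{j,t})=\bar w_j^{k_j}(m)$. For large $n$, $A(e^{h/2}-1)\le\eta$. Since $dm=dt/v_j$, we conclude that
$$|C_j^\circ|/v_j\le s\,\ell_j^{k_j}\le\hat\sigma\,\ell_j^{k_j}.\tag{A.3}$$

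The stopping rule in Step 2 bounds the block average of $\ell_j^{k_j}$ by $2q+2\eta+\zeta+3A/b$. In an irregular block, $|C_j^\circ|\le2A\hat\sigma v_j$. Hence $L(C^\circ)\le1+o(1)$ always.

**Part 2: the choice is nearly best within each block.** Condition on everything except the $U_i'$, and first ignore the stopping rule. We use the exponential weights bound [1, Theorem 2.2]. For $K+1$ experts, losses in $[0,3A]$ and learning rate $\zeta^2$, it states that the expected cumulative loss after $l$ steps exceeds that of the best expert by at most
$$\zeta^{-2}\log(K+1)+9A^2\zeta^2l/8 .$$
For $l\le b$, this is at most $3A^2\zeta^2b$, which is less than $\zeta b/2$ for large $n$.

The draws are independent. By Kolmogorov's inequality, the cumulative loss ever exceeds its mean by $\zeta b/2$ with probability at most $9A^2/(\zeta^2b)=o(1)$. So the stopping rule is triggered with probability $o(1)$.

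Let $i$ be a uniformly chosen index from the blocks. Combining the above with (A.3), and counting the indices in $J$ separately, gives
$$E\,L(C^\circ)\le(2q)^{-1}\min_kE\ell_i^k+\epsilon+o(1).\tag{A.4}$$
Because of the random permutation, $i$ is uniform on $\{1,\dots,p\}$. Given $i$, the other members of its block form a uniform subset of size $b-1$.

**Part 3: rounding does not harm a candidate.** Fix $k$, and measure the data in units of $\sigma$. Define
$$\Psi(i,\xi,S)=\hat\sigma^{-1}\big|\{m:\ (\xi_i-m)/\hat\sigma\in I^\eta(w_i^k(\xi[i\leftarrow m],S))\}\big|,$$
where $\hat\sigma=(S/\nu)^{1/2}$. This function takes values in $[0,3A]$.

Given the data, the permutation and $U$, the rounding errors in the block are independent and uniform on $[-\Gamma s,\Gamma s]$. If $|\xi_i^\circ-\xi_i|<(\Gamma-4A)s$, then
$$\ell_i^k=\Psi(i,\xi^\circ[i\leftarrow\xi_i],S^\circ).$$
This condition fails with probability $4A/\Gamma$, at a cost of at most $12\epsilon$ in expectation.

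Now condition on $(i,S,U)$ and the block number, and apply Lemma 2 with $a=\Gamma s$. We have $s\le2$ with probability tending to one. On that event, the conditional law of $\xi^\circ[i\leftarrow\xi_i]$ is within $o(1)$ of the law of $\xi$.

Moreover, $\log S^\circ$ is $\log S$ minus an independent uniform $[0,h]$ variable. The density of $\log S$ is unimodal with maximum $O(\sqrt\nu)$, so $\mathrm{TV}(S^\circ,S)=O(h\sqrt\nu)=o(1)$. Therefore
$$E\ell_i^k\le E\Psi(i,\xi,S)+12\epsilon+o(1).\tag{A.5}$$

It remains to compare $\Psi$ with the actual length of $C_i^k$. Write $w(m,S)=w_i^k(\xi[i\leftarrow m],S)$ and $d=\xi_i-m$. Put
$$\mathcal G(\delta)=E\big|\{m:\ d\in I^\delta(w(m,S))\}\big| .$$
Given $(i,\xi_{-i},S)$, the function $w(\cdot,S)$ is fixed and $\xi_i$ is normal with variance one. For $0<\delta\le1$, this gives
$$\mathcal G(\delta)-\mathcal G(-\delta)\le4\delta\int\sup_{|u|\le A+1}\phi(u+m)\,dm .\tag{A.6}$$

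Take $\delta=3A\eta$. Since $P(|\hat\sigma-1|>\eta)\to0$, we have $E\Psi\le\mathcal G(\delta)+o(1)$. For the same reason,
$$E|C_i^k|/v_i\ge E\big|\{m:\ d\in I^{-\delta}(w(m,S+d^2))\}\big|-o(1).$$
Only $|d|\le A$ contributes to the right side. The $\chi^2_\nu$ density is unimodal with maximum $o(1)$, so $\mathrm{TV}(S+d^2,S)=o(1)$ uniformly over these $d$. Since $S$ is independent of $\xi$, the right side equals $\mathcal G(-\delta)-o(1)$.

By (A.6), $E\Psi\le2z\,EL(C^k)+o(1)$. Together with (A.4), (A.5) and Lemma 1(b), this shows that
$$EL(C^\circ)\le\min_kEL(C^k)+O(\epsilon)+o(1)$$
for the original candidates, uniformly in $(\theta,\sigma)$.

**Part 4: the bound $L(C^*)\le1$.** Write $r=r(D)$, and take $n$ large enough that $\omega_n<1/2$.

If $r>2(r_1+1)$, Lemma 3(a) shows that every set outside $J$ is the least squares interval. Lemma 3(b) then gives $L(C^*)\le1$.

Suppose $r\le2(r_1+1)$. The fraction of blocks whose threshold $r_1+a/N$ lies within $\omega_nr$ of $r$ is at most $4\omega_n(r_1+1)+1/N=o(1)$. Every other block reports either the sets of $C^\circ$ throughout or the least squares intervals throughout. By Part 1 and Lemma 3(b),
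$$L(C^*)\le1+o(1)-\frac{\epsilon\beta c}{8(r_1+1)^2}.$$
The $o(1)$ term does not depend on the sample or the randomization. So $L(C^*)\le1$ always, once $n$ is large.

**Part 5: the expected length of $C^*$.** Let $(\theta,\sigma)\in\Theta(\epsilon)$. With probability $1-o(1)$, at least a fraction $\epsilon/2$ of the indices in $J$ have $|\theta_j|\le\sigma v_j/\epsilon$. By Markov's inequality, with conditional probability at least $1-2\epsilon^2$, at least half of these also have $|\hat\theta_j-\theta_j|\le\sigma v_j/\epsilon$.

If in addition $\hat\sigma\ge\sigma/2$, then $Q(2\beta)\le4/\epsilon$, and so $r\le r_1/2$. On this event, $C^*$ agrees with $C^\circ$ outside $J$, and $L(C^*)\le L(C^\circ)$. Off this event, $L(C^*)\le1$. Hence
$$EL(C^*)\le EL(C^\circ)+2\epsilon^2+o(1).$$

All the bounds are uniform in the candidates. Let $\epsilon=\epsilon_n\to0$ slowly enough that they hold with every $o(1)$ term in the final bounds below $\epsilon_n$. Take $\delta_n$ to be a sufficiently large constant multiple of $\epsilon_n$, so that $\Theta(\delta_n)\subset\Theta(\epsilon_n)$. For the finitely many remaining $n$, use least squares and enlarge $\delta_n$. ∎

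### A.6. Proof of Theorem 2

We use the coordinates of Section A.1, and evaluate all lengths at $\sigma=1$.

**Parts (a) and (b).** Suppose $\log K\ge\gamma\sqrt p$ for large $n$. Fix $\tau>0$, $a\in\mathbb R$ and $\epsilon$. Let $P_\tau=N(0,(1+\tau^2)I_p)$, and let $\iota(\mu,Y)$ be the log likelihood ratio of $N(\mu,I_p)$ to $P_\tau$.

If $\mu\sim N(0,\tau^2I_p)$ and $Y\mid\mu\sim N(\mu,I_p)$, then $\iota$ is a sum of $p$ i.i.d. terms. Their mean and variance are
$$\mathcal I=\tfrac12\log(1+\tau^2),\qquad\varsigma^2=\tau^2/(1+\tau^2).$$
Let $\iota_j$ be the same quantity computed from the projections onto $u_j^\perp$. It is a sum of $p-1$ such terms. Put
$$\lambda=p\mathcal I-a\varsigma\sqrt p,\qquad M=\lceil\exp(\lambda-p^{1/4})\rceil .$$
Draw independent vectors $\mu^{k,l}\sim N(0,\tau^2I_p)$ for $k\le K$ and $l\le M$.

*The candidates.* Define $C_j^k$ as follows. If exactly one $l$ satisfies $\iota_j(\mu^{k,l},Y)>\lambda$, use the rule pointed at $v_ju_j^T\mu^{k,l}$. Otherwise use least squares. The choice depends on the data only through $\xi_{-j}$, so $C^k$ is exact.

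Let $\mu^{k,l}$ be the true mean, and average over the drawn vectors. By the central limit theorem, index $l$ passes the threshold with probability $\Phi(a)+o(1)$. For any other index, $Ee^{\iota_j}=1$. Hence some other index passes with probability at most $Me^{-\lambda}=o(1)$. By Lemma 1(c) and the independence of $(\hat\theta_j,S)$ and $\xi_{-j}$, the mean of $EL(C^k;\mu^{k,l})$ is at most
$$1-(1-\varrho)\Phi(a)+O(\epsilon)+o(1).\tag{A.7}$$

*The mixture.* Let $\bar P$ be the average of the $MK$ laws $N(\mu^{k,l},I_p)$. For fixed $Y$, the density $d\bar P/dP_\tau$ is an average of $MK$ i.i.d. terms $e^\iota$ with mean one. Split each term according to whether $\iota\le\lambda'$, where $\lambda'=\log(MK)-p^{1/4}$. The part with $\iota\le\lambda'$ has variance at most $e^{\lambda'}$. Therefore
$$E\,\mathrm{TV}(\bar P,P_\tau)\le P(\iota>\lambda')+\tfrac12\{e^{\lambda'}/(MK)\}^{1/2}\le\Phi(a-\gamma)+o(1).\tag{A.8}$$
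The probability here is under the joint law of $(\mu,Y)$, and we used $\varsigma\le1$.

*An arbitrary valid method.* Under the prior $N(0,\tau^2I_p)$, the posterior of $\theta_j/v_j$ is $N(\varsigma^2u_j^TY,\varsigma^2)$. For a large constant $d$, intersect $C_j/v_j$ with the interval of radius $d\varsigma$ about the posterior mean. This set has length at most $2d$. Its mean posterior probability is at least $1-\alpha'$, where $\alpha'=\alpha+2\Phi(-d)<1$.

A set of posterior probability $\pi$ has length at least $2\varsigma\Phi^{-1}\{(1+\pi)/2\}$, which is increasing and convex in $\pi$. By Jensen's inequality, the intersected set has expected length at least $2\varsigma z_{\alpha'/2}$ under $P_\tau$. For every realization of the vectors and every valid $C$, it follows that
$$\frac1{MK}\sum_{k,l}EL(C;\mu^{k,l})\ge\frac{\varsigma z_{\alpha'/2}-d\,\mathrm{TV}(\bar P,P_\tau)}z .$$

The worst-case regret is at least the average regret over the $\mu^{k,l}$. Take expectations over the vectors, and use (A.7) and (A.8). Then let $\epsilon\to0$ and $\tau\to\infty$. We obtain
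$$\liminf\mathcal E_n(K)\ge(1-\varrho)\Phi(a)-\Big(1-\frac{z_{\alpha'/2}}z\Big)-\frac dz\,\Phi(a-\gamma).$$

For (a), take $d=2|a|$ and let $a\to-\infty$. The two subtracted terms are $O(\Phi(2a))$ and $O(|a|\Phi(a-\gamma))$. Both are $o(\Phi(a))$, so the bound is positive for some $a$.

For (b), let $\gamma\to\infty$, and then $a,d\to\infty$. This gives the lower bound $1-\varrho$. Least squares attains it, by Lemma 1(c).

**Part (c).** Here $\lambda_{\max}(R)\ge c_0p$ for some $c_0>0$ and all large $n$. So there is a unit vector $\mu_0$ with $\sum_j(u_j^T\mu_0)^2\ge c_0p$. At least $c_0p/2$ indices satisfy $|u_j^T\mu_0|\ge d_0:=(c_0/2)^{1/2}$.

Take as candidates the rules pointed at the coefficients of $\mu_0$ and of $-\mu_0$. Each has $EL\le\varrho+O(\epsilon)+o(1)$ at its own parameter.

Fix one of these indices $j$, and assume $u_j^T\mu_0>0$ by symmetry. Let $|t/v_j|\le d_0/2$, and put
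$$W=u_j^TY-t/v_j,\qquad d_\pm=u_j^T\mu_0\mp t/v_j\ge d_0/2 .$$
For a valid method, let $\psi=P(t\in C_j\mid D)$. Let $\Delta_\pm$ be the excess of $E_{\pm\mu_0}\psi$ over its lower bound in (A.1). The Neyman–Pearson argument, with its remainder retained, gives
$$\Delta_\pm\ge E_{\pm\mu_0}\Big[\,\big|\psi-1\{\pm W\le z_\alpha\}\big|\;\big|1-e^{-d_\pm(\pm W-z_\alpha)}\big|\,\Big].$$

On the event $G=\{W\ge|z_\alpha|+1\}$, the two indicators differ. On that event, the last factor is at least $1-e^{-d_0/2}$ for both signs. Hence
$$\Delta_++\Delta_-\ge(1-e^{-d_0/2})\,E_{\mu=0}\big[1_G\,e^{-|\mu_0^TY|-1/2}\big].$$
The right side is bounded below by a positive constant depending only on $\alpha$ and $c_0$.

Integrate over these $t$, sum over these $j$, and use (A.1) elsewhere. This gives
$$EL(C;\mu_0)+EL(C;-\mu_0)\ge2\varrho+c_2$$
for a constant $c_2=c_2(\alpha,c_0)>0$. Taking $\epsilon$ small proves (c). ∎

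### A.7. Proof of Theorem 3

(a) We first construct a finite set $\mathcal H$ of priors by the standard method of matching moments. Given $H$ with $\int|u|^3dH\le M$, make three changes.

1. Move all mass outside $[-p^{2/5},p^{2/5}]$ to zero. This mass is at most $Mp^{-6/5}$.
2. Let $d=\lceil\log p\rceil$. On each unit interval, replace $H$ by a measure with at most $d$ atoms and the same moments of orders $0,\dots,d-1$. Carathéodory's theorem permits this. Since $\|\phi^{(d)}\|_1\le\sqrt{d!}$, Taylor's theorem shows that $H*\phi$ changes in $L_1$ by at most $2/\sqrt{d!}=o(p^{-2})$.
3. Round all locations and masses to multiples of $p^{-3}$, keeping total mass one. This changes $H*\phi$ by $o(p^{-2})$.

Let $\mathcal H$ be the set of all possible results $H'$. Then $\log|\mathcal H|=O(p^{2/5}\log^2p)$.

Replace the priors of the $p$ coefficients one at a time. Since $X_j/\sqrt n$ is a unit vector, each replacement changes the law of $y$ by at most $\mathrm{TV}(H*\phi,H'*\phi)$. The laws of $y$ under $H$ and $H'$ are therefore within $o(1)$.

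For each $H'\in\mathcal H$ and $\epsilon\in\{1/4,1/5,\dots,1/p\}$, choose an $\epsilon$-tail method that minimizes $EL(\cdot\,;H',1)$ among such methods to within $1/p$. Let $w_j$ be its tail functions. For each $u\in\{0,n^{-2},2n^{-2},\dots,1\}$, form the candidate with tail functions
$$w_j(\xi/s_u,\ S/s_u^2),$$
where $\log s_u$ is the point of $u+\mathbb Z$ nearest to $\frac12\log(S/\nu)$. These candidates are exact. Their number satisfies
$$\log K=O(p^{2/5}\log^2p+\log n)=o(\sqrt p).$$
Let $C^*$ be given by Theorem 1(b).

Fix $\epsilon$ from the list above. Given $(H,\sigma)$, choose $u$ and an integer $l$ with $|\log\sigma-u-l|\le n^{-2}$. With probability $1-o(1)$, we have $s_u=e^{u+l}$ at every $D^{j,t}$ with $|T_j(t)|\le A$.

Under $H'$, the mean of $y/\sigma$ has norm at most $2p^{7/5}$. A relative change of scale of order $n^{-2}$ therefore changes the law of $y$ by $o(1)$. So the law of $y/e^{u+l}$ under $(H,\sigma)$ is within $o(1)$ of the law of $y$ under $(H',1)$.

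For $\epsilon$-tail methods, $L$ is bounded, so these changes of law alter $EL$ by $o(1)$. By Lemma 1(b), the candidate indexed by $(H',\epsilon,u)$ satisfies
$$EL(\cdot\,;H,\sigma)\le B_n(H)+O(\epsilon)+o(1).$$

By Markov's inequality, the prior probability that $(\theta,\sigma)\notin\Theta(\delta_n)$ is at most $2M\delta_n^3$ for large $n$. Here we used $v_j\ge n^{-1/2}$. On that event, $EL(C^*)\le1+o(1)$. Integrate Theorem 1(b) over the prior, and then let $\epsilon\to0$. All bounds are uniform in $H$ and $\sigma$, which proves (a).

(b) Use as candidates the rules pointed at zero with $\epsilon=1/4,\dots,1/(K+3)$, where $K\to\infty$ slowly enough for (C2). The $j$th set of each rule depends only on $(\hat\theta_j,S)$. For fixed $\epsilon$, a total variation comparison with $\theta_j=0$ and Lemma 1(c) give
$$\frac{E|C_j|}{2z\sigma v_j}\le\varrho+O(\epsilon)+o(1)+\frac Az\min\Big\{1,\frac{|\theta_j|}{\sigma v_j}\Big\}.$$
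The assumed parameter sequence belongs to $\Theta(\delta_n)$ for large $n$. Theorem 1(b) therefore gives $\limsup EL(C^*)\le\varrho$. The reverse inequality is Lemma 1(c). ∎
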